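\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pn}{\mathcal{P}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hm}{\hat{\mu}}

\begin{document}
\title{When Is Hoeffding's Test Optimal? A Characterization for Convex Null Hypotheses on Polish Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hoeffding's test rejects a null hypothesis when the Kullback-Leibler divergence (KLD) from the empirical distribution to the null set reaches a threshold. For convex Borel null sets on any Polish alphabet, we determine exactly when this test is optimal at every threshold, among all tests and against all alternatives, under a worst-case constraint on the type I error exponent. It is optimal if and only if its statistic tends to zero in probability, uniformly over the null, and a single-letter moment condition holds. The moment condition is automatic when the null contains a contamination neighborhood. The convergence condition can be replaced by the existence of any tests at all that separate the null from finitely supported distributions far from it in total variation. The proof rests on an inequality that bounds the expected supremum of products, over any class of nonnegative functions, in terms of the expected supremum of empirical means. For Borel null sets that need not be convex, we show that any sequence of Borel tests meeting the constraint is matched, against all alternatives at once, by Hoeffding's test applied to enlargements of the null constructed from that sequence.
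\end{abstract}

\section{Introduction}

The Kullback-Leibler divergence (KLD) plays two roles in hypothesis testing. It gives the best possible error exponents, and on a finite alphabet it also gives a test that attains them. Hoeffding \cite{hoeffding} proposed to reject a null set $\Pn$ when
\begin{equation}\label{eq:test}
T_n:=\inf_{P\in\Pn}D(\hm_n\|P)\ge\eta,
\end{equation}
where $\hm_n$ is the empirical distribution. The type I error exponent of this test is at least $\eta$. Subject to that constraint, its type II error exponent is the largest possible against every alternative.

On a continuous alphabet the same test can be useless. If $\Pn$ consists of one atomless distribution, then $T_n$ is always infinite. Tusn\'ady \cite{tusnady} therefore quantized the observations, and Zeitouni and Gutman \cite{zg} smoothed the decision regions. Yang and Chen \cite{yc} found that the test need not be changed if the null is made robust. When $\Pn$ is a L\'evy ball around a continuous distribution on the real line, the \emph{robust KLD} $D(\cdot\|\Pn)$ is weakly continuous, and (\ref{eq:test}) is optimal within a class of tests with fixed open rejection regions. They also observed that continuity is lost for total variation balls and KLD balls.

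This raises the question of which null hypotheses admit Hoeffding's theorem. The usual tools do not answer it. Counting types requires a finite alphabet, and Sanov's theorem bounds the type I error through the closure of the rejection region, which may be the whole space.

This paper answers the question for all convex Borel null sets on Polish alphabets (Theorem \ref{thm:main}). Let $1/G(x)$ be the supremum of the masses that null distributions assign to the point $x$. The test (\ref{eq:test}) is optimal among all tests, for every $\eta>0$ and under a worst-case type I constraint, if and only if
\begin{itemize}
\item $T_n\to0$ in probability, uniformly over $\Pn$, and
\item $\sup_{P\in\Pn}\int G^\lambda\,dP<\infty$ for every $\lambda\in(0,1)$.
\end{itemize}
The second condition always holds if the null allows a fixed fraction of arbitrary contamination. For such convex nulls, consistency at any rate, however slow, forces the optimal error exponents. The first condition can also be replaced by one that does not mention Hoeffding's test, namely that $\Pn$ is testable in total variation.

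The criterion gives optimality for L\'evy and Kolmogorov balls with arbitrary centers, for maximum mean discrepancy balls of bounded continuous kernels, and for $1$-Wasserstein balls on any Polish metric space. It also shows that the test can fail for a L\'evy-Prokhorov ball with an atomless center in the plane, and for a simple null with a power-law tail on the integers.

The main tool is a reverse form of the inequality of arithmetic and geometric means (Theorem \ref{thm:product}). For i.i.d. observations and any class of nonnegative functions $g$ with measurable suprema,
\[
\E\sup_g\prod_{i=1}^n g(X_i)\le ne^k\Big(\E\sup_g\frac1k\sum_{i=1}^k g(X_i)\Big)^n\qquad\text{for all }n,k\ge1 .
\]
The construction behind it also applies to nulls that are not convex. There it shows that robust KLD tests form a complete class for error exponents, provided that the enlargement of the null may depend on the test to be matched (Theorem \ref{thm:complete}).

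Section II fixes the setting. Section III states two general inequalities and derives the large deviations of the robust KLD. Section IV reviews earlier results, proves the optimality theorems and gives examples. Section V concludes. The two inequalities and an auxiliary lemma are proved in the appendices.

\section{Preliminaries}

\subsection{The KL divergence and total variation}

Let $\X$ be a Polish space, and let $\mathcal P$ be the set of its Borel probability measures with the weak topology. We write $Pf=\int f\,dP$, $P^n$ for the product measure, and $\delta_x$ for a point mass. The empirical distribution of $x\in\X^n$ is $\hm_x=\frac1n\sum_i\delta_{x_i}$, and it is denoted by $\hm_n$ when the sample is random. Logarithms are natural.

The KLD is $D(\mu\|P)=\int\log\frac{d\mu}{dP}\,d\mu$ if $\mu\ll P$, and is infinite otherwise. The total variation distance is $d_{TV}(\mu,P)=\sup_A|\mu(A)-P(A)|$. For $\Gamma\subseteq\mathcal P$, put
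\[
D(\mu\|\Gamma)=\inf_{P\in\Gamma}D(\mu\|P),\qquad d_{TV}(\mu,\Gamma)=\inf_{P\in\Gamma}d_{TV}(\mu,P).
\]
Both are convex in $\mu$ when $\Gamma$ is convex.

Throughout, $\Pn$ is a nonempty Borel subset of $\mathcal P$, and ``measurable'' means universally measurable. Infima and suprema over $\Pn$ of jointly Borel functions are then measurable \cite[Ch.~7]{bs}. This covers $T_n=D(\hm_n\|\Pn)$, the distance $d_{TV}(\hm_n,\Pn)$, and the function
\begin{equation}\label{eq:G}
G(x):=\frac{1}{\sup_{P\in\Pn}P(\{x\})}\in[1,\infty].
\end{equation}
If $\Pn$ contains a contamination neighborhood $\{(1-\tau)P_0+\tau H:H\in\mathcal P\}$ with $\tau>0$, then $G\le1/\tau$.

\subsection{Universal hypothesis testing}

A test on $n$ observations is a measurable map $\psi_n:\X^n\to[0,1]$, which gives the probability of rejecting $\Pn$. For a sequence of tests $\psi=(\psi_n)$ and an alternative $Q\in\mathcal P$, define $\alpha_n(\psi)=\sup_{P\in\Pn}P^n\psi_n$ and
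\[
J(\psi)=\liminf_{n\to\infty}-\frac1n\log\alpha_n(\psi),\qquad
I^Q(\psi)=\liminf_{n\to\infty}-\frac1n\log Q^n(1-\psi_n).
\]
Hoeffding's test (\ref{eq:test}) is denoted by $\Lambda^\eta$.

\begin{Def}
A sequence of tests $\phi$ is optimal at $\eta$ if $J(\phi)\ge\eta$, and $I^Q(\phi)\ge I^Q(\psi)$ for every $Q\in\mathcal P$ and every $\psi$ with $J(\psi)\ge\eta$.
\end{Def}

The competitor $\psi$ may be designed for the particular $Q$. The next notion, taken from the testing of properties of distributions, involves no error exponents.

\begin{Def}\label{def:testable}
The set $\Pn$ is testable if for every $\epsilon>0$ there are $N$ and a test $h$ on $N$ observations such that $P^Nh\le1/3$ for all $P\in\Pn$, and $\nu^Nh\ge2/3$ for all finitely supported $\nu\in\mathcal P$ with $d_{TV}(\nu,\Pn)\ge\epsilon$.
\end{Def}

\section{Large Deviations of the Robust KLD}

\subsection{Two substitutes for the method of types}

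The first inequality is stated through a minorant and a majorant, so that no measurability of the class is needed.

\begin{thm}\label{thm:product}
Let $\mathcal G$ be a nonempty set of functions $\X\to[0,\infty)$, and let $n,k\ge1$. Let $Z:\X^n\to[0,\infty]$ and $W:\X^k\to[0,\infty]$ be measurable, with
\[
Z(x)\le\sup_{g\in\mathcal G}\prod_{i=1}^ng(x_i),\qquad W(x)\ge\sup_{g\in\mathcal G}\frac1k\sum_{i=1}^kg(x_i).
\]
Then $P^nZ\le ne^k\,(P^kW)^n$ for every $P\in\mathcal P$.
\end{thm}

On a finite alphabet, an event of probability $e^{-nb}$ under $P^n$ contains a sequence whose empirical KLD from $P$ is at most $b+o(1)$. The second inequality says that this stays true on any alphabet, if $P$ may be replaced by a distribution that a given test can hardly tell from $P$.

\begin{thm}\label{thm:types}
For every $N\ge1$ and $\epsilon\in(0,1)$ there is $n_0(N,\epsilon)$ with the following property. Let $n\ge n_0(N,\epsilon)$ and $P\in\mathcal P$. Let $h$ be a test on $N$ observations, and let $A\subseteq\X^n$ be measurable with $P^n(A)>0$. Then there are $x\in A$ and a finitely supported $\nu\in\mathcal P$ such that
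\[
|\nu^Nh-P^Nh|\le\epsilon\qquad\text{and}\qquad D(\hm_x\|\nu)\le-\frac1n\log P^n(A)+\epsilon .
\]
\end{thm}

Both theorems are proved in Appendix \ref{app:main}. The steps are as follows.
\begin{enumerate}
\item Tilt $P^n$ by $Z$, or condition it on $A$, and factor the resulting density into conditional densities.
\item Weight each observation by the reciprocal of its conditional density, with the weights capped at $1/c$. The cap costs at most $c/e$ nats per observation.
\item Keep each observation with probability $c$ times its weight. The observations that are kept can be completed to an exact i.i.d. sample from $P$ of mean size $cn$. This gives Theorem \ref{thm:product}.
\item The weighted empirical measure, completed in a similar way, differs from $P$ by an average of bounded martingale differences. This gives Theorem \ref{thm:types}.
\end{enumerate}
Coupling a tilted law with a product law one coordinate at a time is Marton's method \cite{marton}; related transport inequalities were applied to empirical processes by Samson \cite{samson}. Vitale's bound on the Wills functional \cite{vitale} is a Gaussian counterpart of Theorem \ref{thm:product}. The neighborhoods in Theorem \ref{thm:types} are those of Le Cam and Schwartz \cite{ls}.

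\subsection{The type I error for a convex null}

Let $\mathcal E$ be the set of finitely supported functions $g:\X\to[0,\infty)$ such that $Pg\le1$ for all $P\in\Pn$. Every $g\in\mathcal E$ satisfies $g\le G$. The next lemma is a finite-dimensional case of the duality for reverse information projections \cite{numeraire}.

\begin{lem}\label{lem:dual}
If $\Pn$ is convex, then $e^{nD(\hm_x\|\Pn)}\le\sup_{g\in\mathcal E}\prod_ig(x_i)$ for all $x\in\X^n$.
\end{lem}
\begin{proof}
Let $S$ be the support of $\mu=\hm_x$, and write $\mu_a=\mu(\{a\})$. If $G(a)=\infty$ for some $a\in S$, then $1_S+t1_{\{a\}}\in\mathcal E$ for all $t>0$, so the supremum is infinite.

Otherwise, let $C$ be the closure of $\{(P(\{a\}))_{a\in S}:P\in\Pn\}$. This set is compact and convex, and it contains a strictly positive vector. Hence $\sum_a\mu_a\log p_a$ attains its maximum over $C$ at a strictly positive $p^*$, and $D(\mu\|\Pn)=\sum_a\mu_a\log(\mu_a/p^*_a)$. Differentiating at $p^*$ towards $p\in C$ gives $\sum_a\mu_ap_a/p^*_a\le1$. Thus the function equal to $\mu_a/p^*_a$ on $S$ and to zero elsewhere belongs to $\mathcal E$, and its product is $e^{nD(\mu\|\Pn)}$.
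\end{proof}

For a nonempty set $\mathcal S\subseteq\Pn$, define
\[
v_k(\mathcal S)=\sup_{P\in\mathcal S}\E_P\,d_{TV}(\hm_k,\Pn),\qquad M_\lambda(\mathcal S)=\sup_{P\in\mathcal S}PG^\lambda .
\]
We say that $\mathcal S$ satisfies the \emph{moment condition} if $M_\lambda(\mathcal S)<\infty$ for every $\lambda\in(0,1)$. In the next theorem, the choice $\mathcal S=\Pn$ concerns the worst-case error, and $\mathcal S=\{P\}$ concerns the error under a single null distribution.

\begin{thm}\label{thm:typeI}
Let $\Pn$ be convex, and let $\mathcal S\subseteq\Pn$ be nonempty. The following are equivalent.
\begin{enumerate}
\item[a)] For every $\eta>0$, $\ \sup_{P\in\mathcal S}P^n(T_n\ge\eta)\le e^{-n\eta+o(n)}$.
\item[b)] $\mathcal S$ satisfies the moment condition, and $\sup_{P\in\mathcal S}P^n(T_n\ge\epsilon)\to0$ for every $\epsilon>0$.
\item[c)] $\mathcal S$ satisfies the moment condition, and $v_k(\mathcal S)\to0$.
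\end{enumerate}
Moreover, if $G\le K$ everywhere, then for all $n,k\ge1$ and $\eta>0$,
\begin{equation}\label{eq:finite}
\sup_{P\in\mathcal S}P^n(T_n\ge\eta)\le n\exp\{-n\eta+k+nKv_k(\mathcal S)\}.
\end{equation}
\end{thm}
\begin{proof}
We drop $\mathcal S$ from the notation $v_k$ and $M_\lambda$.

a)$\Rightarrow$b). Only the moment condition needs proof. Let $p=\hm_n(\{X_1\})\ge1/n$. Data processing on the set $\{X_1\}$ and the inequality $(1-p)\log(1-p)\ge-p$ give
\[
T_n\ge p\log\frac{p\,G(X_1)}{e}.
\]
Put $t_n=ne^{n+1}$. Then $G(X_1)\ge t_n$ implies $T_n\ge1$. By a) with $\eta=1$, we have $\sup_{P\in\mathcal S}P(G\ge t_n)\le e^{-n+o(n)}$. In particular $G$ is finite almost surely, and for $\lambda<1$,
\[
M_\lambda\le t_1^\lambda+\sum_{n\ge1}t_{n+1}^\lambda\,e^{-n+o(n)}<\infty .
\]

b)$\Rightarrow$c). By Pinsker's inequality, $d_{TV}(\hm_k,\Pn)\le\min\{1,\sqrt{T_k/2}\}$.

c)$\Rightarrow$a). Write $d_k=d_{TV}(\hm_k,\Pn)$. For $g\in\mathcal E$, $K\ge1$ and $P'\in\Pn$, we have $\hm_k(g\wedge K)\le P'g+Kd_{TV}(\hm_k,P')$. Therefore
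\begin{equation}\label{eq:trunc}
\hm_k(g\wedge K)\le1+Kd_k .
\end{equation}
Fix $0<\lambda<\lambda'<1$. Since $g^\lambda\le(g\wedge K)^\lambda+G^\lambda1_{\{G>K\}}$, Jensen's inequality and (\ref{eq:trunc}) give
\[
\sup_{g\in\mathcal E}\hm_k\,g^\lambda\le W:=1+Kd_k+K^{\lambda-\lambda'}\hm_kG^{\lambda'} .
\]
By Lemma \ref{lem:dual}, Theorem \ref{thm:product} applies to the class $\{g^\lambda:g\in\mathcal E\}$ with this $W$ and with $Z=e^{\lambda nT_n}$. Markov's inequality then shows that for all $P\in\mathcal S$,
\[
P^n(T_n\ge\eta)\le ne^ke^{-\lambda n\eta}\big(1+Kv_k+K^{\lambda-\lambda'}M_{\lambda'}\big)^n .
\]
The worst-case exponent is thus at least $\lambda\eta-\log(1+Kv_k+K^{\lambda-\lambda'}M_{\lambda'})$. Let $k\to\infty$, then $K\to\infty$, and finally $\lambda\uparrow1$.

If $G\le K$, then $g\wedge K=g$ in (\ref{eq:trunc}). The same argument with the class $\mathcal E$, $Z=e^{nT_n}$ and $W=1+Kd_k$ gives (\ref{eq:finite}).
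\end{proof}

\subsection{Discussions}

The use of moments of order $\lambda<1$ of a likelihood ratio goes back to Bahadur and Raghavachari \cite{br}. The result closest in spirit to Theorem \ref{thm:typeI} is that of Wu \cite{wu}, which derives the large deviation principle for an empirical process from a uniform law of large numbers. That result does not apply to $\mathcal E$. This class contains the indicators of all finite sets, so it obeys no uniform law of large numbers under an atomless distribution.

The following corollary shows that Theorem \ref{thm:product} loses nothing on the exponential scale.

\begin{cor}\label{cor:identity}
Let $\mathcal G$ be a nonempty countable set of Borel functions $\X\to[0,\infty)$ whose supremum $\bar g$ is $P$-integrable. Then
\[
\lim_{n\to\infty}\Big(\E_P\sup_{g\in\mathcal G}\prod_{i=1}^ng(X_i)\Big)^{1/n}=a:=\inf_{k\ge1}\E_P\sup_{g\in\mathcal G}\hm_kg .
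\]
\end{cor}
\begin{proof}
Let $Z=\sup_g\prod_{i\le n}g(x_i)$. Theorem \ref{thm:product} gives the upper bound. For the lower bound, fix $n$ and $K$, and let $k\ge n$. When $n$ indices are drawn with replacement from $\{1,\dots,k\}$, they are distinct except with probability at most $n^2/k$. Hence, for every $g$, the quantity $(\hm_k(g\wedge K))^n$ is at most $K^nn^2/k$ plus the average of $Z$ over all subsamples of size $n$. Take the supremum over $g$ and then the expectation. By Jensen's inequality,
\[
\big(a-P(\bar g-K)_+\big)_+^n\le P^nZ+K^nn^2/k .
\]
Letting $k\to\infty$ and then $K\to\infty$ gives $P^nZ\ge a^n$.
\end{proof}

When $\mathcal G$ consists of probability densities with respect to $P$, the expectation on the left is the Shtarkov sum \cite{shtarkov}. The minimax coding regret of such a class is therefore $o(n)$ exactly when $a=1$.

Next suppose that $G$ is bounded and $v_k(\Pn)=O(k^{-1/2})$. Then (\ref{eq:finite}) gives $\alpha_n(\Lambda^\eta)\le e^{-n\eta+O(n^{2/3})}$, uniformly in $\eta$. The order $n^{2/3}$ in this uniform bound cannot be improved. Let $\X$ consist of $[0,1]$ and an isolated point $*$, let $U$ be uniform on $[0,1]$, and put
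\[
\|P\|^2=\sum_{x\in[0,1]}P(\{x\})^2,\qquad \Pn=\{P:2P(\{*\})+\|P\|\le1\}.
\]
This set is convex and Borel, and $G\le2$. For a sample from $P\in\Pn$, let $\Delta=2|\hm_k(\{*\})-P(\{*\})|+\|\hm_k-P\|$. Each of the two terms has second moment at most $1/k$, and $(\hm_k+\Delta U)/(1+\Delta)\in\Pn$. Hence $v_k(\Pn)\le2/\sqrt k$.

Now sample from $\frac12\delta_*+\frac12U\in\Pn$, and let $j=\lfloor(n/4)^{2/3}\rfloor\ge1$. With probability $\binom nj2^{-n}\ge(n/j)^j2^{-n}$, exactly $j$ observations fall in $[0,1]$, and they form a set $F$ of $j$ distinct points. By the Cauchy-Schwarz inequality, $g=2\cdot1_{\{*\}}+j^{-1/2}1_F$ lies in $\mathcal E$. Since $D(\mu\|P)\ge\mu\log g-\log Pg$, on this event
\[
nT_n\ge n\eta_n:=(n-j)\log2-\tfrac j2\log j .
\]
Therefore $\alpha_n(\Lambda^{\eta_n})\,e^{n\eta_n}\ge\big(n/(2j^{3/2})\big)^j\ge2^j$, where $\eta_n\to\log2$.

\section{Robust Universal Hypothesis Testing}

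\subsection{Review of earlier approaches}

Tusn\'ady \cite{tusnady} computed the empirical KLD on increasingly fine partitions and gave a sufficient condition for the resulting test to attain the best exponents. Zeitouni and Gutman \cite{zg} proved optimality up to a smoothing of the competing tests. For finitely many moment constraints, optimality results are available for empirical likelihood, which restricts the null distributions to the observed points \cite{kitamura,kss}, and for a worst-case version of Hoeffding's test \cite{pm}. Kernel tests attain the optimal type II exponent for a simple null when the type I error is held fixed \cite{zhu}.

The theorem of Yang and Chen \cite{yc} concerns the unmodified test for a L\'evy ball with a continuous center. It constrains the type I exponent separately under each null distribution. Its competitors have a rejection region that is open and independent of $n$, and a type I exponent strictly larger than $\eta$.

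Recent work treats arbitrary nulls. Larsson, Ramdas and Ruf \cite{lrr} characterize the existence of nontrivial tests. Ram and Ramdas \cite{rr} and Degenne and Serr\'e \cite{ds} identify the best type I exponent at fixed power, and show that it can be smaller than $D(Q\|\Pn)$. Thus the classical formulas cannot serve as a general benchmark, and we compare tests with each other directly. To our knowledge, no earlier work gives a necessary and sufficient condition for the optimality of (\ref{eq:test}) on general alphabets.

\subsection{Arbitrary null hypotheses}

We need the classical change-of-measure converse in a form that is uniform over distributions. It is proved in Appendix \ref{app:converse}.

\begin{lem}\label{lem:converse}
For all $L,\gamma>0$ there is $N_0(L,\gamma)$ with the following property. If $N\ge N_0(L,\gamma)$, $D(\mu\|P)\le L$ and $D(\mu\|Q)\le L$, then every test $h$ on $N$ observations satisfies
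\[
P^Nh\ge e^{-N(D(\mu\|P)+\gamma)}\qquad\text{or}\qquad Q^N(1-h)\ge e^{-N(D(\mu\|Q)+\gamma)} .
\]
\end{lem}

\begin{thm}\label{thm:complete}
Let $\Pn$ be any nonempty Borel set, let $0<\eta<\infty$, and let $\psi$ be a sequence of Borel tests with $J(\psi)\ge\eta$. There are Borel sets $\Gamma_n\supseteq\Pn$ and thresholds $\eta_n\to\eta$ such that the robust KLD tests
\[
\phi_n=1\{D(\hm_n\|\Gamma_n)\ge\eta_n\}
\]
satisfy
\begin{enumerate}
\item $J(\phi)\ge\eta$;
\item $I^Q(\phi)\ge I^Q(\psi)$ for every $Q\in\mathcal P$.
\end{enumerate}
\end{thm}
\begin{proof}
Choose $L_N\to\infty$ so slowly that $N\ge N_0(L_N,\gamma_N)$ for all large $N$, where $\gamma_N=1/L_N$. Put $\epsilon_N=e^{-NL_N}$. Then choose $N=N(n)\to\infty$ so slowly that $n\ge n_0(N,\epsilon_N)$ for all large $n$. Let $a_N=\min\{\eta,-\frac1N\log\alpha_N(\psi)\}$, so that $a_N\to\eta$, and define
\[
\Gamma_n=\{P\in\mathcal P:P^N\psi_N\le2e^{-Na_N}\},\qquad\eta_n=a_N-\gamma_N-\frac1N .
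\]
Below, $n$ is large enough for these requirements to hold and for $L_N\ge\eta$.

1) Let $P\in\Pn$, and let $A$ be the rejection region of $\phi_n$. If $P^n(A)>0$, apply Theorem \ref{thm:types} with $h=\psi_N$ and $\epsilon=\epsilon_N$. The resulting $\nu$ satisfies $\nu^N\psi_N\le e^{-Na_N}+\epsilon_N\le2e^{-Na_N}$, so $\nu\in\Gamma_n$. Since $x\in A$,
\[
\eta_n\le D(\hm_x\|\nu)\le-\frac1n\log P^n(A)+\epsilon_N .
\]
Hence $\alpha_n(\phi)\le e^{-n(\eta_n-\epsilon_N)}$.

2) Let $A$ be any measurable set on which $D(\hm_x\|\Gamma_n)<\eta_n$, and write $Q^n(A)=e^{-nb}$. We claim that
\begin{equation}\label{eq:compare}
e^{-N(b+\epsilon_N+\gamma_N)}\le Q^N(1-\psi_N)+e^{-NL_N}.
\end{equation}
This is clear if $b+\epsilon_N>L_N$. Otherwise, Theorem \ref{thm:types} applied to $Q$ gives $x\in A$ and $\nu$ with
\[
D(\hm_x\|\nu)\le b+\epsilon_N\le L_N,\qquad\nu^N(1-\psi_N)\le Q^N(1-\psi_N)+e^{-NL_N}.
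\]
Since $x\in A$, some $P\in\Gamma_n$ has $D(\hm_x\|P)<\eta_n\le L_N$. For this $P$,
\[
P^N\psi_N\le2e^{-Na_N}<e^{-N(\eta_n+\gamma_N)}<e^{-N(D(\hm_x\|P)+\gamma_N)} .
\]
Lemma \ref{lem:converse}, applied to $\hm_x$, $P$ and $\nu$, now gives $\nu^N(1-\psi_N)\ge e^{-N(b+\epsilon_N+\gamma_N)}$. This proves (\ref{eq:compare}), and hence
\begin{equation}\label{eq:b}
b\ge\min\Big\{-\frac1N\log Q^N(1-\psi_N),\,L_N\Big\}-\frac{\log2}{N}-\epsilon_N-\gamma_N .
\end{equation}
Take $A$ to be the acceptance region of $\phi_n$ and let $n\to\infty$.
\end{proof}

The same argument yields two statements about the test without any enlargement.

\begin{cor}\label{cor:general}
Let $\Pn$ be any nonempty Borel set, and let $\eta>0$.
\begin{enumerate}
\item If $J(\psi)>\eta$, then $I^Q(\Lambda^\eta)\ge I^Q(\psi)$ for every $Q\in\mathcal P$.
\item Suppose that for every $\epsilon\in(0,1/3)$ there are $N$ and a test $h$ on $N$ observations with $\sup_{P\in\Pn}P^Nh\le1/3$, such that every finitely supported $\nu\in\mathcal P$ with $\nu^Nh<2/3$ satisfies $(1-\epsilon)\nu\le P'$ for some $P'\in\Pn$. Then $J(\Lambda^\eta)\ge\eta$.
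\end{enumerate}
\end{cor}
\begin{proof}
1) Carry out the preceding construction with some $\eta'\in(\eta,J(\psi))$ in place of $\eta$. For large $n$ we have $\eta_n\ge\eta$, so (\ref{eq:b}) applies to $A=\{T_n<\eta\}$. The derivation of (\ref{eq:b}) does not require $\psi_N$ to be Borel.

2) Apply Theorem \ref{thm:types} to $P\in\Pn$ and $A=\{T_n\ge\eta\}$, assuming that $P^n(A)>0$. Then $\nu^Nh<2/3$, so $(1-\epsilon)\nu\le P'$ for some $P'\in\Pn$. It follows that
\[
\eta\le D(\hm_x\|P')\le-\frac1n\log P^n(A)+\epsilon-\log(1-\epsilon).
\]
This holds for all $n\ge n_0(N,\epsilon)$ and all $P\in\Pn$, and $\epsilon$ is arbitrary.
\end{proof}

\subsection{Convex null hypotheses}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $\Pn$ be a nonempty convex Borel set of distributions on a Polish space. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\eta>0$, Hoeffding's test $\Lambda^\eta$ is optimal at $\eta$.
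\item[(ii)] $\Pn$ satisfies the moment condition, and $\sup_{P\in\Pn}P^n(T_n\ge\epsilon)\to0$ for every $\epsilon>0$.
\item[(iii)] $\Pn$ satisfies the moment condition, and $v_k(\Pn)\to0$.
\item[(iv)] $\Pn$ satisfies the moment condition and is testable.
\end{enumerate}
Suppose that these conditions hold and that $D(\cdot\|\Pn)$ is weakly lower semicontinuous. Then
\begin{equation}\label{eq:formula}
I^Q(\Lambda^\eta)=E(Q,\eta):=\inf\{D(\mu\|Q):D(\mu\|\Pn)<\eta\},
\end{equation}
and $I^Q(\psi)\le E(Q,\eta)$ even for sequences $\psi$ whose type I exponent is only required to be at least $\eta$ under each $P\in\Pn$ separately.
\end{thm}
\begin{proof}
The proof has three parts.

1) \emph{Equivalence of (i), (ii) and (iii).} By Theorem \ref{thm:typeI}, each of (ii) and (iii) is equivalent to $J(\Lambda^\eta)\ge\eta$ for all $\eta>0$. It therefore suffices to show that the type II requirement in (i) always holds.

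Let $0<\eta'<\eta$. By convexity of $D(\cdot\|\Pn)$, if each of $m$ blocks of length $n$ has $T_n<\eta'$, then their concatenation has $T_{mn}<\eta'$. Thus $Q^{mn}(T_{mn}<\eta')\ge Q^n(T_n<\eta')^m$. Letting $m\to\infty$ gives
\begin{equation}\label{eq:super}
Q^n(T_n<\eta')\le e^{-nI^Q(\Lambda^{\eta'})}\qquad\text{for every }n .
\end{equation}
If $J(\psi)\ge\eta$, then $I^Q(\Lambda^{\eta'})\ge I^Q(\psi)$ by Corollary \ref{cor:general}. Letting $\eta'\uparrow\eta$ in (\ref{eq:super}) gives $Q^n(T_n<\eta)\le e^{-nI^Q(\psi)}$ for every $n$, as required.

2) \emph{Equivalence of (iii) and (iv).} Suppose that $v_N(\Pn)\to0$. Changing one observation changes $d_N=d_{TV}(\hm_N,\Pn)$ by at most $1/N$. By the Efron-Stein inequality, its variance is at most $1/N$ under any i.i.d. law. Its mean is at most $v_N(\Pn)$ under the null. Under a finitely supported $\nu$, its mean is at least $d_{TV}(\nu,\Pn)$ by Jensen's inequality. By Chebyshev's inequality, $h=1\{d_N>\epsilon/2\}$ meets Definition \ref{def:testable} for large $N$.

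Conversely, let $\epsilon$, $N$ and $h$ be as in Definition \ref{def:testable}, and draw $k$ observations from $P\in\Pn$. The mean of $\hm_k^Nh$ is within $N^2/k$ of $P^Nh\le1/3$. Changing one observation changes $\hm_k^Nh$ by at most $N/k$, so its variance is at most $N^2/k$. Hence $\hm_k^Nh<2/3$ with probability tending to one, uniformly in $P$. On this event $d_{TV}(\hm_k,\Pn)<\epsilon$, because $\hm_k$ is finitely supported. Thus $\limsup_kv_k(\Pn)\le\epsilon$.

3) \emph{The formula.} For $0<\eta'<\eta$, the set $\{\mu:D(\mu\|\Pn)\le\eta'\}$ is weakly closed. The upper bound in Sanov's theorem \cite[Thm.~6.2.10]{dz} gives $I^Q(\Lambda^{\eta'})\ge E(Q,\eta)$. Letting $\eta'\uparrow\eta$ in (\ref{eq:super}) yields $I^Q(\Lambda^\eta)\ge E(Q,\eta)$.

Now let $\psi$ have type I exponent at least $\eta$ under each null distribution. Take $\mu$ with $D(\mu\|Q)<\infty$ and $D(\mu\|P)<\eta$ for some $P\in\Pn$. If $0<\gamma<\eta-D(\mu\|P)$, the first alternative in Lemma \ref{lem:converse} fails for $h=\psi_N$ and all large $N$. Therefore $I^Q(\psi)\le D(\mu\|Q)+\gamma$. It follows that $I^Q(\psi)\le E(Q,\eta)$, and this applies in particular to $\psi=\Lambda^\eta$.
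\end{proof}

Theorem \ref{thm:main} differs from the result of \cite{yc} in three respects.
\begin{itemize}
\item It covers every convex Borel null on a Polish alphabet, and its condition is necessary as well as sufficient.
\item The competing tests are unrestricted.
\item Continuity of the robust KLD is not needed. A law of large numbers under the null takes its place.
\end{itemize}

\subsection{Examples}

\emph{Linear constraints with slack.} Let $\mathcal F$ be a countable, uniformly bounded set of Borel functions, and let $\tau>0$. Given numbers $c_f$ and a distribution $P_0$ with $P_0f\le c_f$ for all $f\in\mathcal F$, put
\[
\Pn=\{P:Pf\le c_f+\tau\text{ for all }f\in\mathcal F\}.
\]
For a sample from $P\in\Pn$, let $\Delta=\sup_f(\hm_kf-Pf)_+$, and let $u_k=\sup_{P\in\Pn}\E_P\Delta$. The mixture $(\tau\hm_k+\Delta P_0)/(\tau+\Delta)$ lies in $\Pn$. Hence $\hm_kg\le1+\Delta/\tau$ for all $g\in\mathcal E$. Lemma \ref{lem:dual} and Theorem \ref{thm:product} give
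\[
\alpha_n(\Lambda^\eta)\le n\exp\{-n\eta+k+nu_k/\tau\}.
\]
By Theorems \ref{thm:typeI} and \ref{thm:main}, Hoeffding's test is optimal at every $\eta$ whenever $u_k\to0$.

The L\'evy ball of radius $\tau$ around \emph{any} $P_0$ on the line has this form. For rational $t$, take $f=1_{(-\infty,t]}$ with $c_f=P_0((-\infty,t+\tau])$, and $f=1_{(t,\infty)}$ with $c_f=P_0((t-\tau,\infty))$. The Kolmogorov ball has the same functions with $c_f=P_0f$. In both cases $u_k\le k^{-1/2}$, by integrating the bound $\Pr(\Delta>s)\le2e^{-2ks^2}$ of \cite{massart}. For a maximum mean discrepancy ball with a continuous kernel bounded by one, let $\mathcal F$ be a countable dense subset of the unit ball of the reproducing kernel Hilbert space, with $c_f=P_0f$. Again $\E_P\Delta^2\le1/k$. In all three cases, the choice $k=\lceil(n/\tau)^{2/3}\rceil$ gives
\begin{equation}\label{eq:balls}
\alpha_n(\Lambda^\eta)\le en\exp\{-n\eta+2(n/\tau)^{2/3}\}\qquad\text{for all }n\text{ and }\eta .
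\end{equation}
For L\'evy balls, $D(\cdot\|\Pn)$ is weakly lower semicontinuous whatever the center \cite[Lemma~A.7]{yc}, so the last part of Theorem \ref{thm:main} applies as well.

Enlarging the null decreases $T_n$. Thus (\ref{eq:balls}) also holds for any Borel union of these balls of radius $\tau$, such as the union of the L\'evy balls around all Gaussian laws. By Corollary \ref{cor:general}, Hoeffding's test is then at least as good as every test with $J(\psi)>\eta$.

\emph{Wasserstein balls.} Let $(\X,d)$ be a complete separable metric space, let $P_0$ have a finite first moment, and let $\Pn=\{P:W_1(P,P_0)\le\tau\}$ with $\tau>0$. Put $\ell(x)=\int d(x,z)P_0(dz)$. Since $W_1((1-s)P_0+s\delta_x,P_0)\le s\ell(x)$, we have $G\le1+\ell/\tau$. The function $\ell$ is $1$-Lipschitz, so $P\ell\le P_0\ell+\tau$ on $\Pn$. This gives the moment condition.

For $P\in\Pn$, draw i.i.d. pairs $(X_i,Z_i)$ from an optimal coupling of $P$ and $P_0$. Replace $X_i$ by $Z_i$ whenever $d(X_i,Z_i)>L$, and call the resulting empirical distribution $\mu'$. Then $\E\,d_{TV}(\hm_k,\mu')\le\tau/L$, and $\Delta=(W_1(\mu',P_0)-\tau)_+$ satisfies
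\[
\E\Delta\le L/\sqrt k+\E\,W_1(\hm_{(Z_1,\dots,Z_k)},P_0).
\]
The right side does not depend on $P$, and it tends to zero as $k\to\infty$. The mixture $(\tau\mu'+\Delta P_0)/(\tau+\Delta)$ lies in $\Pn$ and is within $\Delta/\tau$ of $\mu'$ in total variation. Hence $\limsup_kv_k(\Pn)\le\tau/L$ for every $L$, and Hoeffding's test is optimal at every $\eta$.

\emph{Countable alphabets.} Let $\Pn=\{P_0\}$ on a countable alphabet. Then $v_k(\Pn)\to0$ and $G(x)=1/P_0(\{x\})$. So Hoeffding's test is optimal at every $\eta$ if and only if $\sum_xP_0(\{x\})^s<\infty$ for every $s>0$. This holds for Poisson and geometric laws and fails for power laws. In particular, the moment condition cannot be dropped from (iii).

\emph{Balls for which the test fails.} Let $0<\tau<1$. Every member of the total variation ball of radius $\tau$ around an atomless law gives mass at most $\tau$ to each finite set. Hence $v_k(\Pn)\ge1-\tau$, and (i) fails.

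The same can happen for a metric that induces the weak topology. Let $P_0$ be uniform on $[0,1]\times\{0\}$ in the Euclidean plane, and let $\Pn$ be its closed L\'evy-Prokhorov ball of radius $\tau$. The uniform law $P$ on $[0,1]\times\{\tau\}$ lies in $\Pn$. If $F$ is a finite subset of that segment and $P'\in\Pn$, then
\[
P'(F)\le2|F|\sqrt{\epsilon^2-\tau^2}+\epsilon\qquad\text{for every }\epsilon>\tau .
\]
Thus $P'(F)\le\tau$, and sampling from $P$ shows that $v_k(\Pn)\ge1-\tau$.

\section{Conclusion}

For a convex Borel null on a Polish alphabet, Hoeffding's test can fail to be optimal for only two reasons. Either empirical distributions drawn from the null do not approach the null uniformly in total variation, or a single observation inflates the statistic too often. When neither happens, the test is optimal among all tests, at every threshold and against every alternative. For an arbitrary Borel null, robust KLD tests over suitable enlargements match any given sequence of Borel tests that meets the type I constraint.

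Two questions remain open here. Without convexity, we have only a sufficient condition for the unmodified test to meet the constraint. Also, the failure of Hoeffding's test does not rule out a different optimal test, and we have not characterized the nulls for which one exists.

\appendices
\section{Proofs of Theorems \ref{thm:product} and \ref{thm:types}}\label{app:main}

Both proofs start from the same construction. Let $f$ be a bounded probability density with respect to $P^n$, which we may take to be Borel after a change on a null set. Let $Y=(Y_1,\dots,Y_n)$ have density $f$. Let $\rho_i$ be the conditional density of $Y_i$ given $Y_1,\dots,Y_{i-1}$, with respect to $P$. For $c\in(0,1]$, put
\[
r_i=\rho_i(Y_i),\qquad\tilde r_i=\max\{r_i,c\},\qquad R=\sum_{i=1}^n\log\frac{\tilde r_i}{r_i}\ge0 .
\]
Almost surely $0<r_i<\infty$ and $\prod_ir_i=f(Y)$.

\begin{lem}\label{lem:cap}
$\E R\le cn/e$.
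\end{lem}
\begin{proof}
Given $Y_1,\dots,Y_{i-1}$, the $i$th term has mean $\int\rho_i\,(\log(c/\rho_i))_+\,dP$. The function $t\mapsto t\log(c/t)$ has maximum $c/e$.
\end{proof}

\begin{lem}\label{lem:thin}
Let $\dagger$ be a symbol outside $\X$. One can define, jointly with $Y$, i.i.d. variables $V_1,\dots,V_n$ with law $cP+(1-c)\delta_\dagger$ such that $\Pr(V_i=Y_i\mid Y)\ge c/\tilde r_i$ for every $i$.
\end{lem}
\begin{proof}
Given $Y$, generate the $V_i$ independently as follows. With probability $c/\tilde r_i$, set $V_i=Y_i$. Otherwise draw $V_i$ from the normalization of
\[
\sigma_i=(c-\rho_i)_+P+(1-c)\delta_\dagger ,
\]
with $V_i=\dagger$ if $\sigma_i=0$. The rule for $V_i$ involves only $Y_1,\dots,Y_i$. Hence, given $(Y_j,V_j)_{j<i}$, the variable $Y_i$ still has density $\rho_i$.

Under this conditioning, the first option contributes the measure $\min\{\rho_i,c\}P$ to the law of $V_i$. The second option has probability $1-\int\min\{\rho_i,c\}\,dP$, which is exactly the mass of $\sigma_i$. The conditional law of $V_i$ is therefore
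\[
\min\{\rho_i,c\}P+\sigma_i=cP+(1-c)\delta_\dagger .
\]
This does not depend on the past, so the $V_i$ are i.i.d.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:product}]
Write $z=P^nZ$ and $w=P^kW$. By monotone convergence we may assume that $Z$ is bounded. We may also assume that $z>0$ and $w<\infty$. Use the construction with $f=Z/z$, and take the $V_i$ from Lemma \ref{lem:thin}.

The $V_i$ different from $\dagger$ form an i.i.d. sample from $P$ whose size $M$ is binomial with parameters $n$ and $c$. If $M<k$, add $k-M$ fresh independent observations from $P$. Let $H$ be $\max\{M,k\}$ times the average of $W$ over all subsamples of size $k$ of the resulting sample. Then
\[
\E H=w\,\E\max\{M,k\},\qquad H\ge\sum_{i:V_i\ne\dagger}g(V_i)\quad\text{for every }g\in\mathcal G .
\]
Keep only the terms with $V_i=Y_i$ and condition on $Y$. This gives
\[
\E[H\mid Y]\ge c\,\sup_{g\in\mathcal G}\sum_{i=1}^n\frac{g(Y_i)}{\tilde r_i}.
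\]
By the inequality of arithmetic and geometric means, almost surely,
\[
z=\frac{Z(Y)}{\prod_ir_i}\le e^R\sup_{g\in\mathcal G}\prod_{i=1}^n\frac{g(Y_i)}{\tilde r_i}\le e^R\Big(\frac{\E[H\mid Y]}{cn}\Big)^n .
\]
Take logarithms and expectations. Lemma \ref{lem:cap} and Jensen's inequality yield
\begin{equation}\label{eq:master}
\log z\le n\log w+\frac{cn}{e}+n\log\frac{\E\max\{M,k\}}{cn}.
\end{equation}
Put $s=2(k+\log n)\ge2$. It remains to choose $c$ so that the last two terms of (\ref{eq:master}) sum to at most $s/2$.
\begin{enumerate}
\item If $s\le n$, take $c=s/n$. Then $\E e^{-M}\le e^{-s(1-1/e)}\le e^{-k}/n$. Since $t_+\le e^{t-1}$,
\[
\E\max\{M,k\}=s+\E(k-M)_+\le s+\frac1{en}.
\]
The two terms sum to at most $s/e+1/(es)$, which is at most $s/2$ for $s\ge2$.
\item If $s>n$, take $c=1$, so that $M=n$. When $k\le n$, the sum is $n/e\le s/2$. When $k>n$, it is $n/e+n\log(k/n)\le n/e+k-n\le k\le s/2$.\qedhere
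\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:types}]
Write $P^n(A)=e^{-nb}$. Use the construction with $f=e^{nb}1_A$ and $c=\epsilon/2$. Almost surely, $Y\in A$ and $\sum_i\log r_i=nb$. Let $X_1,\dots,X_n$ be i.i.d. from $P$ and independent of $Y$. Define finitely supported measures by
\[
\xi_i=\frac{\delta_{Y_i}}{\tilde r_i}+\Big(1-\frac{\rho_i(X_i)}{c}\Big)_+\delta_{X_i},\qquad
\xi=\frac1n\sum_{i=1}^n\xi_i,\qquad\nu=\frac{\xi}{\xi(\X)} .
\]
Each $\xi_i$ has positive mass, at most $B=1+1/c$. Given $(Y_j,X_j)_{j<i}$, its mean is $P$, because
\[
\frac{\rho_i}{\max\{\rho_i,c\}}+\Big(1-\frac{\rho_i}{c}\Big)_+=1 .
\]

For a finite measure $\sigma$, let $\Phi(\sigma)=\int h\,d\sigma^N$. Put $\xi^{(t)}=P+\frac1n\sum_{i\le t}(\xi_i-P)$. These are positive measures of mass at most $B$, with $\xi^{(0)}=P$ and $\xi^{(n)}=\xi$. Each increment has total variation norm at most $2B/n$. Expand $\Phi$ to first order along the segment from $\xi^{(t-1)}$ to $\xi^{(t)}$. The linear term has conditional mean zero and absolute value at most $2NB^N/n$. The remainder has absolute value at most $2N^2B^N/n^2$. The linear terms are orthogonal, so summing over $t$ gives
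\[
\E|\Phi(\xi)-P^Nh|\le\frac{2NB^N}{\sqrt n}+\frac{2N^2B^N}{n}.
\]
In the same way, $\E|\xi(\X)-1|\le2B/\sqrt n$. Since $\nu^Nh=\Phi(\xi)/\xi(\X)^N$, there is $n_0$, depending only on $N$ and $\epsilon$, such that for $n\ge n_0$ the event
\[
|\nu^Nh-P^Nh|\le\epsilon\qquad\text{and}\qquad\log\xi(\X)\le\epsilon/2
\]
has probability at least $1/2$. By Lemma \ref{lem:cap} and Markov's inequality, $\Pr(R>cn)\le1/e<1/2$. So with positive probability the event above occurs and $R\le cn$. Fix such an outcome. As $\nu\ge\sum_i\delta_{Y_i}/(n\,\xi(\X)\,\tilde r_i)$, the log sum inequality gives
\[
D(\hm_Y\|\nu)\le\log\xi(\X)+\frac1n\sum_{i=1}^n\log\tilde r_i\le\frac\epsilon2+b+\frac Rn\le b+\epsilon .
\]
Thus $x=Y$ and $\nu$ have the required properties.
\end{proof}

\section{Proof of Lemma \ref{lem:converse}}\label{app:converse}

Let $p=\log\frac{d\mu}{dP}$ and $q=\log\frac{d\mu}{dQ}$. Since $\mu e^{-p}\le1$, we have $\mu(p<-t)\le e^{-t}$ for $t\ge0$. Hence $\mu p_-\le1$, $\mu p_-^2\le2$ and $\mu p_+\le L+1$. The same bounds hold for $q$.

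For $K\ge4(L+1)$, let $C=\{p\le K,\ q\le K\}$. Then $s:=\mu(C^c)\le2(L+1)/K\le1/2$. The measure $\mu'=\mu(\cdot\mid C)$ has log-densities $p'=p-\log(1-s)$ and $q'=q-\log(1-s)$ on $C$, with respect to $P$ and $Q$. By the Cauchy-Schwarz inequality, $\mu(p_-1_{C^c})\le\sqrt{2s}$. Therefore
\[
\mu'p'\le\frac{D(\mu\|P)+\sqrt{2s}}{1-s}-\log(1-s),\qquad\operatorname{Var}_{\mu'}(p')\le2(K^2+2).
\]
Choose $K$, depending only on $L$ and $\gamma$, so large that the first bound is at most $D(\mu\|P)+\gamma/3$. The corresponding estimates hold for $q'$. Let $F$ be the set of $x\in C^N$ for which
\[
\sum_ip'(x_i)\le N\Big(D(\mu\|P)+\frac{2\gamma}3\Big)\qquad\text{and}\qquad\sum_iq'(x_i)\le N\Big(D(\mu\|Q)+\frac{2\gamma}3\Big).
\]
By Chebyshev's inequality, $(\mu')^N(F)\ge1/2$ for all $N$ beyond a bound that depends only on $L$ and $\gamma$. One of $h1_F$ and $(1-h)1_F$ then has $(\mu')^N$-integral at least $1/4$. In the first case, a change of measure gives $P^Nh\ge\frac14e^{-N(D(\mu\|P)+2\gamma/3)}$. In the second case, it gives $Q^N(1-h)\ge\frac14e^{-N(D(\mu\|Q)+2\gamma/3)}$. Requiring also that $e^{N\gamma/3}\ge4$ completes the proof.\hfill$\square$

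\end{document}
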